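# Short proofs for the cone-continuity constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finite-dimensional nonlinear programs with continuously differentiable data, Andreani, Martínez, Ramos, and Silva showed that the Cone-Continuity Property (CCP) is the weakest strict constraint qualification: it holds at a feasible point exactly when the Approximate KKT (AKKT) condition implies KKT there for every objective function. We prove this by one chain of equivalences that starts from the original definition of AKKT. The central observation is known, and the gain at this step is a modest one. A larger simplification concerns the theorem that CCP implies Abadie's condition and is therefore a constraint qualification. We obtain it from one penalized minimization along a segment, without normal cones or diagonal sequences. We also give a compact proof that CCP is strictly weaker than the Constant Positive Generator (CPG) condition.

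**Keywords:** Nonlinear programming, Approximate KKT conditions, Strict constraint qualifications, Abadie's condition, Penalty functions.

## 1 Introduction

Our subject is the problem

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$. These assumptions are in force throughout. Let $A(x)$ be the matrix with columns $\nabla h_1(x),\dots,\nabla h_m(x),\nabla g_1(x),\dots,\nabla g_p(x)$. A feasible point $x^*$ is a *KKT point* if some $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p$ satisfies

$$\nabla f(x^*)+A(x^*)y=0,\qquad \min\{\mu_j,-g_j(x^*)\}=0\quad (j=1,\dots,p). \tag{1.2}$$

Numerical methods solve (1.2) only up to a tolerance, which leads to the following notion [2, 6].

**Definition 1.1.** A feasible point $x^*$ satisfies *AKKT* if there are $x^k\to x^*$ and $y^k=(\lambda^k,\mu^k)\in\mathbb R^m\times\mathbb R^p$ with

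$$\nabla f(x^k)+A(x^k)y^k\to0,\qquad \min\{\mu_j^k,-g_j(x^k)\}\to0\quad (j=1,\dots,p). \tag{1.3}$$

A condition on $h$ and $g$ at $x^*$ is a *constraint qualification* if it makes local minimality imply KKT for every $f$. It is a *strict constraint qualification* if it makes AKKT imply KKT for every $f$ [6]. The CPG condition of [3] is strict. Andreani, Martínez, Ramos, and Silva [4] introduced CCP, and their main theorem identifies it as the weakest strict constraint qualification. They also placed it strictly between CPG and the condition of Abadie [1].

The proof of the main theorem in [4] takes a reformulation of AKKT from [2] and then establishes two implications separately. Tuyen, Xiao, and Son [12, Theorem 3.15] use the same two implications for conic constraints. The closest predecessors of our proof are Börgens, Kanzow, Mehlitz, and Wachsmuth [7, Lemma 4.3(a) and Theorem 4.6] and Mehlitz [10, Lemma 3.6]. Both observe that approximate stationarity means that $-\nabla f(x^*)$ belongs to an outer limit that does not depend on $f$. In [7], complementarity is measured differently from (1.3), and the converse implication is still proved by building a sequence. In [10], stationarity is defined through coderivatives, and a further argument identifies the resulting regularity condition with CCP.

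We derive this observation directly from (1.3) by reversible steps. Both implications then follow together, and no auxiliary result is cited. The earlier proofs are already close to the definitions, so we claim for this part only a shorter route and no new idea.

More can be removed from the proof that CCP is a constraint qualification and implies Abadie's condition. In [4], the first fact rests on the necessity of AKKT at local minimizers. The second uses a smooth representation of regular normals [11, Theorem 6.11], a penalty lemma, a diagonal sequence to reach limiting normals, and tangent–normal polarity [11, Theorems 6.26 and 6.28(b)]. We replace all of these with one elementary minimization.

Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 treats CPG and Abadie's condition. Section 5 contains final comments.

## 2 Basic Definitions and Preliminaries

Norms are Euclidean, and $a^+=\max\{a,0\}$ is taken componentwise. Let $\Omega$ be the feasible set of (1.1). Fix $x^*\in\Omega$ and put $J=\{j: g_j(x^*)=0\}$. Define the convex cones

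$$\Lambda=\{(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p:\ \mu_j\ge0 \text{ for } j\in J,\ \mu_j=0\text{ for } j\notin J\},\qquad K(x)=A(x)\Lambda. \tag{2.1}$$

The second part of (1.2) says that $y\in\Lambda$. Thus

$$x^*\text{ satisfies KKT}\iff-\nabla f(x^*)\in K(x^*). \tag{2.2}$$

The *outer limit* of $K$ at $x^*$ is

$$\limsup_{x\to x^*}K(x)=\{w:\ A(x^k)y^k\to w\text{ for some } x^k\to x^*\text{ and } y^k\in\Lambda\}. \tag{2.3}$$

The remaining notions are needed only in Section 4.2. The *polar* of a cone $C$ is $C^\circ=\{d:\langle w,d\rangle\le0\text{ for all }w\in C\}$. The *linearized cone* is

$$L_\Omega(x^*)=K(x^*)^\circ=\{d:\ \langle\nabla h_i(x^*),d\rangle=0\text{ for all } i,\ \langle\nabla g_j(x^*),d\rangle\le0\text{ for } j\in J\}.$$

The *tangent cone* $T_\Omega(x^*)$ consists of the limits of quotients $(x^k-x^*)/t_k$ with $x^k\in\Omega$ and $t_k\downarrow0$. A first-order expansion of the constraints gives $T_\Omega(x^*)\subset L_\Omega(x^*)$. *Abadie's condition* asks for equality.

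## 3 Cone-Continuity Constraint Qualification

**Definition 3.1** ([4])**.** CCP holds at $x^*\in\Omega$ if $\limsup_{x\to x^*}K(x)\subset K(x^*)$.

**Theorem 3.1** ([4, Theorem 3.1])**.** *CCP holds at $x^*\in\Omega$ if and only if, for every $C^1$ objective function, AKKT at $x^*$ implies KKT at $x^*$. Thus CCP is the weakest strict constraint qualification.*

*Proof.* Let $x^k\to x^*$. Since $\nabla f$ and $g$ are continuous and $|\min\{a,b\}-\min\{a,c\}|\le|b-c|$, condition (1.3) is equivalent to

$$A(x^k)y^k\to-\nabla f(x^*),\qquad \min\{\mu^k_j,-g_j(x^*)\}\to0\quad(j=1,\dots,p).$$

The second limit means $\min\{\mu_j^k,0\}\to0$ for $j\in J$, and $\mu_j^k\to0$ for $j\notin J$. In other words, it means $\operatorname{dist}(y^k,\Lambda)\to0$. As $\{A(x^k)\}$ is bounded, replacing such $y^k$ by their projections onto $\Lambda$ preserves the first limit. We may therefore require $y^k\in\Lambda$ in place of the second limit, and (2.3) gives

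$$x^*\text{ satisfies AKKT}\iff-\nabla f(x^*)\in\limsup_{x\to x^*}K(x). \tag{3.1}$$

Every $w\in\mathbb R^n$ occurs as $-\nabla f(x^*)$, namely for $f(x)=-\langle w,x\rangle$. Comparing (3.1) with (2.2) proves the theorem. □

*Remark 1.* The theorem quantifies over all objective functions. As pointed out in [7], restricting it to those minimized at $x^*$ would characterize Guignard's constraint qualification instead.

## 4 Relations with other constraint qualifications

Nothing in this section is needed for Theorem 3.1. Here we prove the implications CPG $\Rightarrow$ CCP $\Rightarrow$ Abadie.

### 4.1 Cone-Continuity Property and CPG condition

Put $J_-=\{j\in J:-\nabla g_j(x^*)\in K(x^*)\}$ and $J_+=J\setminus J_-$. For $I'\subset\{1,\dots,m\}$ and $J'\subset J_-$, consider the closed cone

$$\Lambda'=\{(\lambda,\mu):\ \lambda_i=0\text{ for } i\notin I',\ \ \mu_j=0\text{ for } j\notin J'\cup J_+,\ \ \mu_j\ge0\text{ for } j\in J_+\}.$$

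CPG [3, 4] holds at $x^*$ if $I'$ and $J'$ can be chosen so that:

(i) the vectors $\nabla h_i(x^*)$, $i\in I'$, and $\nabla g_j(x^*)$, $j\in J'$, are linearly independent;

(ii) $K(x)\subset A(x)\Lambda'$ for all $x$ near $x^*$.

The next proof is the bounded-multiplier argument of [4] in condensed form.

**Theorem 4.1** ([4, Theorem 4.1])**.** *If CPG holds at $x^*\in\Omega$, then so does CCP.*

*Proof.* Let $y=(\lambda,\mu)\in\Lambda'$. Because $J'\subset J_-$, each summand $\lambda_i\nabla h_i(x^*)$ or $\mu_j\nabla g_j(x^*)$ of $A(x^*)y$ lies in $K(x^*)$. In particular, $A(x^*)\Lambda'\subset K(x^*)$.

Suppose that $A(x^*)y=0$. Then each $-\mu_j\nabla g_j(x^*)$ is the sum of the other summands, so it lies in $K(x^*)$. This forces $\mu_j=0$ for $j\in J_+$, and (i) gives $y=0$. By compactness of the set of unit vectors in $\Lambda'$ and continuity of $A$, there is $c>0$ such that $\|A(x)y\|\ge c\|y\|$ for all $y\in\Lambda'$ and all $x$ near $x^*$.

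Now let $x^k\to x^*$ and $w^k\to w$ with $w^k\in K(x^k)$. For large $k$, (ii) gives $w^k=A(x^k)y^k$ with $y^k\in\Lambda'$. The sequence $\{y^k\}$ is bounded by the preceding estimate. Passing to a subsequence yields $w\in A(x^*)\Lambda'\subset K(x^*)$. □

To see that the converse fails, we use a polynomial variant of [4, Example 4.3], which serves there to separate CCP from quasinormality.

**Example 4.1** (CCP does not imply CPG)**.** In $\mathbb R^2$, take $x^*=0$ and the inequality constraints

$$g_1(x)=x_1+x_2^2,\qquad g_2(x)=x_1^3.$$

Every $w=\mu_1(1,2x_2)+\mu_2(3x_1^2,0)\in K(x)$ satisfies $w_1\ge0$ and $|w_2|\le2|x_2|w_1$. Hence the outer limit lies in $[0,\infty)\times\{0\}=K(0)$, and CCP holds.

Here $J_+=\{1\}$ and $J_-=\{2\}$. Since $\nabla g_2(0)=0$, condition (i) forces $J'=\emptyset$. Then $A(x)\Lambda'$ is the ray through $(1,2x_2)$, which misses $\nabla g_2(x)$ whenever $x_1x_2\ne0$. So (ii) fails.

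### 4.2 Cone-Continuity Property and Abadie's constraint qualification

Given $d\in L_\Omega(x^*)$, we look for a feasible point close to $x^*+td$. We minimize the squared distance between a penalized point $x$ and a point $x^*+sd$, $0\le s\le t$, with a small reward for increasing $s$. CCP will force the minimizer to have $s=t$.

The ingredients are classical. The use of a quadratic penalty to produce multipliers appears in McShane [9]. Following the squared distance along a ray is a standard way to compare tangent cones [5, Chapter 4]. Minimizing over the parameter after subtracting a linear term is the usual device behind mean value inequalities, as in [8]. We are not aware of an earlier use of this combination for CCP.

**Theorem 4.2** (cf. [4, Theorem 4.4])**.** *If CCP holds at $x^*\in\Omega$, then every $d\in L_\Omega(x^*)$ satisfies $\operatorname{dist}(x^*+td,\Omega)=o(t)$ as $t\downarrow0$. In particular, Abadie's condition holds at $x^*$.*

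*Proof.* We may assume that $x^*=0$ and $\|d\|=1$. The function $P(x)=\|h(x)\|^2+\|g(x)^+\|^2$ is of class $C^1$ and vanishes exactly on $\Omega$. Given $\varepsilon>0$, there is $\delta>0$ such that, whenever $\|x\|\le2\delta$,

$$\nabla P(x)\in K(x)\qquad\text{and}\qquad\langle w,d\rangle\le\varepsilon\|w\|\ \text{ for all } w\in K(x). \tag{4.1}$$

The first assertion holds because $\nabla P(x)=2A(x)(h(x),g(x)^+)$ and the $g_j$ with $j\notin J$ are negative near $0$. If the second failed for every $\delta$, there would be $z^k\to0$ and unit vectors $u^k\in K(z^k)$ with $\langle u^k,d\rangle>\varepsilon$. By CCP, a limit point of $\{u^k\}$ would lie in $K(0)$, contradicting $d\in K(0)^\circ$.

Fix $t\in(0,\delta]$. For each integer $k\ge1$, let $(x^k,s_k)$ minimize

$$\Psi_k(x,s)=\|sd-x\|^2+kP(x)-2\varepsilon ts\qquad\text{over }\mathbb R^n\times[0,t]. \tag{4.2}$$

A minimizer exists because $\Psi_k$ is continuous and coercive on this closed set. Put $w^k=s_kd-x^k$. From $\Psi_k(x^k,s_k)\le\Psi_k(0,s_k)$ we get $\|w^k\|\le s_k$, and hence $\|x^k\|\le2\delta$. Stationarity in $x$ gives $w^k=\frac k2\nabla P(x^k)\in K(x^k)$. By (4.1),

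$$\frac{\partial\Psi_k}{\partial s}(x^k,s_k)=2\langle w^k,d\rangle-2\varepsilon t\le2\varepsilon(s_k-t).$$

If $s_k<t$, a small increase of $s$ would lower $\Psi_k$. Therefore $s_k=t$, and the inequality $\Psi_k(x^k,t)\le\Psi_k(0,0)=0$ reads

$$\|td-x^k\|^2+kP(x^k)\le2\varepsilon t^2.$$

Any limit point of the bounded sequence $\{x^k\}$ is thus feasible and within $\sqrt{2\varepsilon}\,t$ of $td$. Hence $\operatorname{dist}(td,\Omega)\le\sqrt{2\varepsilon}\,t$ for all $t\in(0,\delta]$. Since $\varepsilon$ was arbitrary, this distance is $o(t)$, and so $d\in T_\Omega(0)$. □

**Corollary 4.3** ([4, Corollary 3.2])**.** *A local minimizer of (1.1) at which CCP holds is a KKT point.*

*Proof.* At such a minimizer $x^*$ we have $\langle\nabla f(x^*),d\rangle\ge0$ for all $d\in T_\Omega(x^*)$, and $T_\Omega(x^*)=K(x^*)^\circ$ by Theorem 4.2. Farkas' lemma states that $C^{\circ\circ}=C$ for every finitely generated convex cone $C$. Hence $-\nabla f(x^*)\in K(x^*)$, and (2.2) applies. □

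## 5 Concluding remarks

Theorem 3.1 compares two sets of vectors $-\nabla f(x^*)$: those accepted by KKT and those accepted by AKKT. Projecting the multipliers onto the fixed cone $\Lambda$ identifies the second set, and the theorem follows at once. The passage from CCP to feasible points near a linearized direction does need an analytic argument. Problem (4.2) supplies one that uses only compactness and first derivatives. We have not revisited the examples in [4] that separate CCP from Abadie's condition, quasinormality, and pseudonormality.

## References

[1] J. Abadie. On the Kuhn-Tucker theorem. In *Nonlinear Programming*, North-Holland, Amsterdam, 1967.

[2] R. Andreani, G. Haeser, and J. M. Martínez. On sequential optimality conditions for smooth constrained optimization, *Optimization* 60, pp. 627–641, 2011.

[3] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications, *SIAM Journal on Optimization* 22, pp. 1109–1135, 2012.

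[4] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences, *SIAM Journal on Optimization* 26, pp. 96–110, 2016. Statements and numbering are those of the preprint of February 12, 2015.

[5] J.-P. Aubin and H. Frankowska. *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[6] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*, SIAM, Philadelphia, 2014.

[7] E. Börgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth. New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions, arXiv:1912.06531.

[8] F. H. Clarke and Yu. S. Ledyaev. Mean value inequalities in Hilbert space, *Transactions of the American Mathematical Society* 344, pp. 307–324, 1994.

[9] E. J. McShane. The Lagrange multiplier rule, *American Mathematical Monthly* 80, pp. 922–925, 1973.

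[10] P. Mehlitz. Asymptotic stationarity and regularity for nonsmooth optimization problems, arXiv:2006.09734.

[11] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*, Springer, Berlin, 1998.

[12] N. V. Tuyen, Y.-B. Xiao, and T. Q. Son. On AKKT optimality conditions for cone-constrained vector optimization problems, arXiv:1902.07416.
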